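# The Price of an Anonymous Buffer in Client-Centric Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the client-centric framework of Sun, Wu, Huang and Zhang, the server receives the average update of $m$ out of $n$ clients and passes it to an optimizer of its choice. The framework is claimed to converge on nonconvex objectives at the rate $O(1/\sqrt{mKT})$ after $T$ rounds with $K$ local steps. We show that no server optimizer has this rate, and we determine up to a constant in the exponent how large $K$ must be before local steps help. Let $B=\binom nm$ with $2\le m\le n/2$, let the other problem constants be of order one, and let $T$ be large. For $K\le B^{1/80}$ the minimax rate is $\Theta(1/\sqrt{mT})$, even when $n$ stays fixed as $T\to\infty$. A server that clusters its observations gains from local steps once $K\gg B^2\log T$. If only the variance of the local noise is bounded and $m/n$ is small, then no value of $K$ removes the client-sampling error, however small the positive noise variance is.

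## 1 Introduction

Federated learning trains one model on data held by many clients [1]. When only some clients contribute to each update, there are two sources of variance: the minibatches and the choice of clients. Local steps reduce the first. For a fixed finite population, the second can be removed from the leading term by storing one vector per client [2, 3].

Sun et al. [4] study an asynchronous framework in which any adaptive optimizer can be plugged into the server. Following [5, 6], they collect updates in a buffer of size $m$, and they motivate $m>1$ by anonymity. The server optimizer therefore works under two restrictions.

- **Aggregation.** It sees only the average of the $m$ updates.
- **Anonymity.** It does not know which clients produced them.

Nevertheless, the leading term of their bound does not depend on client heterogeneity. We ask whether any server optimizer can achieve this. The answer is not obvious, because the server watches the same $n$ clients for arbitrarily many rounds and could learn to recognize every possible buffer. For $m=1$ and exact gradients, this strategy works [7].

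Our contributions are as follows.

- We prove a lower bound for every randomized server optimizer. Unless $K$ exceeds a fixed power of $\binom nm$, plain averaging is minimax optimal up to a universal constant. In particular, the main theorem of [4] is false as stated.
- We give a server optimizer that recovers the $1/\sqrt K$ speedup once $K\gg\binom nm^2\log T$. Thus $\binom nm$ is the right parameter.
- Under a variance bound alone, we determine the minimax rate for every $K$ when $m/n$ is small. It is discontinuous at zero noise.

**Organization.** Section 2 defines the model. Section 3 locates the gap in the existing analysis and describes our approach. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Buffered Local SGD

The objective is $f=\frac1n\sum_{i=1}^nf_i$, and $x_0=0$. In round $t$ the buffer $\mathcal S_t$ is a uniformly random $m$-subset of $[n]$, independent of the past. This is the sampling law used in the proof of [4].

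Each client $i\in\mathcal S_t$ starts from a model $y_0$ that is at most $\tau$ rounds old. It runs $y_{k+1}=y_k-\eta_lg_k$ for $K$ steps, where $g_k$ is a fresh stochastic gradient of $f_i$ at $y_k$. Up to the known factor $\eta_l$, its normalized update and the buffer average are
$$Y^i=\frac1K\sum_{k=0}^{K-1}g_k,\qquad Z_t=\frac1m\sum_{i\in\mathcal S_t}Y^i .$$

### 2.2 Server Optimizers

A *server optimizer* consists of a constant $\eta_l\in(0,1/(KL)]$, where $L$ is the smoothness constant, and arbitrary randomized measurable maps
$$(Z_0,\dots,Z_t)\mapsto x_{t+1}.$$
It may know all problem parameters and use unlimited memory and computation. Its output is $x_T$. The output may be a randomly chosen earlier iterate, so our lower bounds also apply to $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|^2$.

The methods CC-FedAdagrad, CC-FedAdam and CC-FedAMS of [4] are all of this form.

## 3 Optimization Behind an Anonymous Buffer

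### 3.1 Limitations of the Existing Analysis

Let $u_i$ be the average true gradient along the local path of client $i$. Put $\mathcal G_1=\sum_i\|u_i\|^2$ and $\mathcal G_2=\sum_{i\ne j}\|u_i-u_j\|^2$. The proof in [4, Appendix B] discards, as non-positive, a positive multiple of
$$-\frac{\mathcal G_1}{8n}+\Big(\frac1{8n^2}-\frac{m-1}{16mn(n-1)}\Big)\mathcal G_2 .$$
When $\sum_iu_i=0$ we have $\mathcal G_2=2n\mathcal G_1$, and the expression equals $\frac{n-m}{8mn(n-1)}\mathcal G_1$. The discarded term is the variance of client sampling.

This invalidates one proof for one algorithm. It leaves open whether a better server optimizer attains the claimed rate.

### 3.2 Methodology

#### 3.2.1 Workflow of the clustering server

At a fixed model, $Z_t$ is a noisy copy of one of $B=\binom nm$ equally likely vectors. If the noise is small, the server can group the observations and determine the probability of each group exactly, since that probability is a multiple of $1/B$. Rounding empirical frequencies in this way is an idea of Arjevani et al. [7].

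> **Algorithm 1: gradient estimate at $x$**, with parameters $r,N_1,N$ and gradient bound $G$.
>
> 1. Keep the model at $x$ and discard $\tau$ rounds.
> 2. Collect $N_1$ pilot observations. Join two of them if their distance is at most $4r$. Call the connected components *clusters*.
> 3. For each cluster $A$, choose a member $u_A$. Round the frequency of $A$ to the nearest multiple $\omega_A$ of $1/B$.
> 4. Collect $N$ further observations $Z_j$. Let $A_j$ be the cluster of the pilot observation nearest to $Z_j$.
> 5. Return $\sum_A\omega_Au_A+\frac1N\sum_j(Z_j-u_{A_j})$, projected onto the ball of radius $G$.

The server runs gradient descent with these estimates.

#### 3.2.2 Key designs of the hard instance

**(a) Clients mask one another.** We add a fixed linear term to each local loss. The subset sums of these terms are so numerous that a tiny amount of noise blurs them into a smooth density. The sum of $m-1$ updates then conceals small changes in the remaining one.

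**(b) The dimension is constant.** Subset sums can fill only a low-dimensional region. We therefore use an objective on $\mathbb R^{74}$ that stays hard as $T\to\infty$.

## 4 Convergence Analysis

We use the assumptions of [4].

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Unbiased Bounded Gradient).** Stochastic gradients are unbiased and have norm at most $G$.

**Assumption 3 (Bounded Local Variance).** $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Assumption 4 (Bounded Global Variance).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

Let $\mathcal R_T$ be the infimum over server optimizers of the supremum of $\mathbb E\|\nabla f(x_T)\|^2$ over dimensions, instances and delays. Define $\mathcal R^{\rm b}_T\le\mathcal R_T$ in the same way for instances with *bounded noise*, meaning $\|g-\nabla f_i(x)\|\le\sigma_l$ almost surely. Put
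$$V(\Lambda)=\frac{\sigma_l^2}K+\min\Big\{\Big(1-\frac mn\Big)\sigma_g^2,\ \Lambda\,\frac{\sigma_l^2}K\Big\},\qquad V_\infty=\frac{\sigma_l^2}K+\Big(1-\frac mn\Big)\sigma_g^2 .$$
The letters $c,C$ denote positive universal constants.

**Theorem 4.1 (Lower Bound for Every Server Optimizer).** *Let $2\le m\le n$, $\sigma_l,\sigma_g>0$ and $G\ge\sigma_g+2\sigma_l$. For all $T\ge T_0$,*
$$\mathcal R^{\rm b}_T\ \ge\ c\sqrt{\frac{L\Delta\,V(B^{1/80})}{mT}} .$$
*Here $T_0$ is a fixed polynomial in $m$, $K$, $(\sigma_g/\sigma_l)^{\pm1}$ and $(L\Delta/\sigma_l^2)^{\pm1}$. The hard instances have no delays and have dimension at most $74$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2 (Upper Bounds).** *For $1\le m\le n$ and $T\ge3$,*
$$\mathcal R_T\le C\sqrt{\frac{L\Delta V_\infty}{mT}}+C\,\frac{L\Delta(\tau+1)+G^2}T,$$
$$\mathcal R^{\rm b}_T\le C\sqrt{\frac{L\Delta\,V(B^2\log T)}{mT}}+C\,\frac{L\Delta(\tau+B^3\log T)+G^2}T .$$

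*Proof.* See Appendix C. The first bound is the standard minibatch bound. ∎

**Corollary 4.2.1 (Where the Speedup Begins).** *Let $L=\Delta=\sigma_l=\sigma_g=1$, $G=3$ and $2\le m\le n/2$. Once $T$ exceeds a fixed polynomial in $K$, $\tau$ and $B$,*
$$\frac c{\sqrt{mT}}\min\Big\{1,\sqrt{\frac{B^{1/80}}K}\Big\}\ \le\ \mathcal R_T\ \le\ \frac C{\sqrt{mT}}\min\Big\{1,\sqrt{\frac{B^2\log T}K}\Big\}.$$

*Proof.* Combine the two theorems. The noise is at most $2G=6$, so the second bound of Theorem 4.2 applies with $\sigma_l=6$. ∎

Thus the rate claimed in [4] can fail by the full factor $\sqrt K$. The next theorem shows that the eventual speedup depends on the noise being bounded.

**Theorem 4.3 (A Variance Bound Never Suffices).** *Let $m\ge2$, $n\ge296m$, $\sigma_l,\sigma_g>0$ and $G\ge4K\sigma_g+2\sigma_l$. For all sufficiently large $T$,*
$$c\sqrt{\frac{L\Delta V_\infty}{mT}}\ \le\ \mathcal R_T\ \le\ C\sqrt{\frac{L\Delta V_\infty}{mT}} .$$

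*Proof.* See Appendix D. ∎

In Theorem 4.1 the stochastic gradients are gradients of $L$-smooth sample losses. Theorem 4.3 uses a general unbiased oracle, as in [8].

**Remark 1 (What Happens at Zero Noise?).** If $\sigma_l=0$, Theorem 4.2 gives $\mathcal R_T=O(\log T/T)$ for fixed $n$. For every $\sigma_l>0$, Theorem 4.3 gives $\liminf_T\sqrt T\,\mathcal R_T\ge c\sigma_g\sqrt{L\Delta/m}$.

**Remark 2 (Are Both Restrictions Needed?).** Yes. If the server sees the anonymous updates individually, it can run Algorithm 1 on one random update per round, with $n$ in place of $B$. The speedup then begins by $K\approx mn^2\log T$.

Suppose instead that it sees only the average, but knows $\mathcal S_t$. At a fixed model, and up to the drift of the local steps,
$$\mathbb E\big[Z_t\,(\mathbb 1\{i\in\mathcal S_t\}-\tfrac mn)\big]=\tfrac{n-m}{n(n-1)}(\nabla f_i-\nabla f).$$
A pilot of polynomial length therefore yields control variates that reduce the variance per round to $O(\sigma_l^2/(mK))$.

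With both restrictions and $m=n/2$, Corollary 4.2.1 requires $K=2^{\Omega(n)}$.

## 5 Related Work

### 5.1 Removing the Variance of Client Sampling

SCAFFOLD [2] and FedVARP [3] attain a leading term of order $\sigma_l/\sqrt{mKT}$ by keeping state for each client. The closest work to ours is Arjevani et al. [7], who study convex finite sums whose indices are hidden. They see one noiseless component at a time and recover the exact gradient from $\tilde O(n^2)$ samples. Our results describe the effect of adding aggregation and noise.

So et al. [9] show that aggregates over known participant sets can reveal individual updates across rounds. This parallels the second case of Remark 2.

### 5.2 Nonconvex Lower Bounds

Arjevani et al. [8] prove that the $T^{-1/2}$ rate of SGD is optimal. With identical clients, this accounts only for minibatch noise. Patel et al. [10] prove lower bounds under partial participation for more general protocols, and their heterogeneity terms decay faster than $T^{-1/2}$. By [2], no lower bound for general protocols can put $\sigma_g$ in the leading term when $n$ is fixed. We know of no earlier bound that does so for all optimizers behind a buffer.

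Hiding a descending path is a classical method [11, 12]. For exact gradients, the exponent of gradient descent was recently shown to be optimal in fixed dimension [13, 14]. We claim no priority for hardness in fixed dimension. We include a construction because we need the conditional variance bound of Proposition A.1(c).

### 5.3 Random Subset Sums

Our masking lemma is a second-moment argument in the tradition of soft covering [15] and subset-sum hashing [16]. Closeness in total variation is not enough here, since $T$ may be arbitrarily large compared with $B$. We bound Fisher information instead, using a local form of Glaeser's inequality [17].

## 6 Conclusion

Behind an anonymous buffer, local steps begin to reduce the client-sampling error at $K=\binom nm^{\Theta(1)}$, up to a factor $\log T$. Below $\binom nm^{1/80}$, no server optimizer improves on the leading term of plain averaging by more than a constant.

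We have not determined the best exponent between $1/80$ and $2$, or whether the logarithm is needed. The lower bounds concern the interface of [4], in which the server broadcasts only a model and clients keep no state.

# Appendix

Appendix A reduces both lower bounds to an inequality about a single round. Appendices B–D prove the three theorems, and Appendix E constructs the hard objective.

Throughout, $d=74$ and $\vartheta=\eta_lKL\le1$. The Hellinger distance is defined by $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is a metric, its square is jointly convex, and $\mathrm{TV}\le\sqrt2\,\mathsf h$.

## A Reduction to One Round

### A.1 The Hard Objective

**Proposition A.1.** *There are universal $c_1,C_1>0$ with the following property. For each integer $H\ge1$ there are a random function $F:\mathbb R^d\to\mathbb R$, $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_H$, and deterministic functions $\kappa_j\ge0$ with $\sum_j\kappa_j\le C_1$, such that:*

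*(a) $F$ is $C_1$-smooth, $F(0)-\inf F\le C_1H$, and $\|\nabla F\|\le C_1H^{1/4}$;*

*(b) $\Pr(\|\nabla F(x)\|<c_1\mid\mathcal F_j)\le1/10$ for all $x$ and $j$;*

*(c) with $\bar F_j=\mathbb E[F\mid\mathcal F_j]$, whenever $\|x'-x\|\le1$,*
$$\mathbb E\big[\|\nabla F(x')-\nabla\bar F_j(x')\|^2\,\big|\,\mathcal F_j\big]\le\kappa_j(x).$$

The proof is in Appendix E.

### A.2 Small Local Learning Rates

Given $V>0$ and a large constant $C_3$, set
$$H=\Big\lceil C_3\sqrt{L\Delta mT/V}\Big\rceil,\qquad\varepsilon^2=\frac{L\Delta}{2C_1^2H},\qquad b=\frac{2C_1\varepsilon}L,\qquad\Gamma=C_1\varepsilon H^{1/4}.$$
Call a function *admissible* if it is $(L/2)$-smooth and $\Gamma$-Lipschitz.

Suppose that each admissible $f$ is assigned a population of clients with average loss $f$. Let $P_x^f$ be the law of the buffer average when all its clients start at $x$. We need the following inequality for all admissible $f,f'$:
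$$\mathsf h^2(P^f_x,P^{f'}_x)\le\frac{C_2m}V\,\mathbb E\big\|(\nabla f-\nabla f')(x+z+z')\big\|^2. \tag{1}$$
The random vectors $z,z'$ must satisfy three conditions:

- the law of $(z,z')$ does not depend on $f$;
- the law of $z$ depends on none of $x,f,f'$;
- $\|z'\|\le2\eta_lK\Gamma$.

**Lemma A.2.** *Assume (1), $\vartheta H^{1/4}\le1$ and $L\Delta mT\ge V$. Let $C_3$ be large enough in terms of $C_2$. Then for every server optimizer there is an admissible $f$ with $f(0)-\inf f\le\Delta$ and*
$$\mathbb E\|\nabla f(x_T)\|^2\ge c\sqrt{L\Delta V/(mT)} .$$

*Proof.* **Comparing adaptive experiments.** Let $P,Q$ be laws of a sequence of observations. Let $\mathsf h_t$ be the Hellinger distance between their conditional laws in round $t$. We claim that for $0<\beta<1$,
$$\mathrm{TV}(P,Q)\le\sqrt{2\beta}+Q\Big(\sum_t\mathsf h_t^2>\beta\Big). \tag{2}$$

Let $P'$ follow $P$, but switch to the kernels of $Q$ in the first round in which the running sum would exceed $\beta$. On every path, the one-round affinities $\varrho_t$ of $P'$ and $Q$ satisfy $\prod_t\varrho_t\ge1-\beta$. Integrating round by round gives $\int\prod_t(\sqrt{p'_tq_t}/\varrho_t)=1$. Hence $\mathsf h^2(P',Q)\le\beta$. Since $P$ and $P'$ agree on $\{\sum_t\mathsf h_t^2\le\beta\}$, (2) follows.

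**Choosing an index.** Let $f(x)=\varepsilon bF(x/b)$. By (a), it is admissible and has gap at most $\Delta$. Define the costs $c_j(x)=\mathbb E\,\kappa_j((x+z)/b)$, so that $\sum_jc_j\le C_1$.

Run the server on the random function $f$. For some $j$ we have $\mathbb E\sum_{t<T}c_j(x_t)\le C_1T/H$. Fix this $j$, and stop the server just before its total cost would exceed $10C_1T/H$. By Markov's inequality, this changes the output with probability at most $1/10$.

**Changing the measure.** Now run the stopped server on $\bar f(x)=\varepsilon b\bar F_j(x/b)$, which is also admissible. Given $\mathcal F_j$, this run is independent of $F$. By (b), its output satisfies $\|\nabla f\|<c_1\varepsilon$ with probability at most $1/10$.

We have $\|z'\|\le\vartheta H^{1/4}b\le b$. Therefore (1) and (c) give, along this run,
$$\mathbb E\sum_t\mathsf h^2(P^f_{x_t},P^{\bar f}_{x_t})\le\frac{C_2m\varepsilon^2}V\cdot\frac{10C_1T}H\le\frac{5C_2}{C_1C_3^2}\le\frac1{2000}.$$
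Apply (2) with $\beta=1/200$ and average over $F$. The two stopped runs differ by at most $2/10$ in average total variation.

The original server thus achieves $\|\nabla f(x_T)\|<c_1\varepsilon$ with probability at most $4/10$. Some realization of $F$ has error at least $0.6\,c_1^2\varepsilon^2$, which is the claimed bound. ∎

### A.3 Large Local Learning Rates

**Lemma A.3.** *If $n,K\ge2$, then every server optimizer has error at least $c\min\{\vartheta^2\sigma_g^2,L\Delta\}$ on a one-dimensional instance with exact gradients bounded by $\sigma_g$.*

*Proof.* Let $v=\min\{\sigma_g/2,\sqrt{L\Delta}/\vartheta\}$, $P=\eta_lKv$ and $\beta=\vartheta/(4\pi)$. Put $\chi(u)=u+\frac{\beta P}{2\pi}\sin\frac{2\pi u}P$, and define $g$ by
$$x-\eta_lg(x)=\chi\big(\chi^{-1}(x)-P/K\big).$$
Then $K$ steps with gradient $g$ move every point by exactly $-P$, so the update is always $v$. The function $g$ is $P$-periodic, and
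$$g(\chi(u))=v+\beta v\,\frac K\pi\sin\frac\pi K\,\cos\Big(\frac{2\pi u}P-\frac\pi K\Big).$$
Since $\chi'\ge1/2$, we have $|g'|\le L$, and the variance of $g$ over a period is at least $c\beta^2v^2$. Also $|g|\le2v\le\sigma_g$.

Draw independent uniform phases $\theta_1,\theta_2\in[0,P]$. Give $\lfloor n/2\rfloor$ clients the gradient $g(x+\theta_1)$, and give as many the gradient $-g(\theta_2-x)$. A remaining client gets gradient zero.

Then $f'$ has mean zero over a period, so $f$ is periodic. Its oscillation is at most $\beta vP\le\Delta$. The updates are $v$, $-v$ and $0$ whatever the phases, so $x_T$ is independent of the phases. Hence $\mathbb Ef'(x_T)^2\ge c\beta^2v^2$. ∎

If $K\ge2$ and $\vartheta>T^{-1/6}$, Lemma A.3 gives error at least $c\min\{\sigma_g^2T^{-1/3},L\Delta\}$. For polynomially large $T$, this implies both of our lower bounds. If $K=1$, the updates do not depend on $\eta_l$.

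**We therefore assume $\vartheta\le T^{-1/6}$ in Appendices B and D.** Then
$$\Gamma=O(T^{-1/8}),\qquad\vartheta H^{1/4}=O(T^{-1/24}), \tag{3}$$
with polynomial dependence on the other parameters.

## B Proof of Theorem 4.1

### B.1 Smooth Densities Conceal Shifts

For $\ell>0$ define the norm $\|p\|_{(\ell)}=\sum_{a=1}^d\sum_{r=0}^3\ell^r\|\partial_a^rp\|_{L^1}$.

**Lemma B.1.** *Every smooth, compactly supported density $p$ satisfies*
$$\mathsf h^2\big(p,p(\cdot-\delta)\big)\le C\|p\|_{(\ell)}\|\delta\|^2/\ell^2 .$$

*Proof.* Rescale so that $\ell=1$. Restrict $p$ to a coordinate line, and let $D(x)=\sup_{|u-x|\le1}|p''(u)|$.

Nonnegativity gives $0\le p-|p'|t+Dt^2/2$ for $0\le t\le1$. Where $p>0$, take $t=\sqrt{p/(p+D)}$ to obtain $p'^2/p\le\frac94(p+D)$. In particular, $\sqrt p$ is Lipschitz.

Moreover $D(x)\le\int_{x-1}^{x+1}(|p''|+|p'''|)$. Integrating and summing over coordinates gives $\|\nabla\sqrt p\|_{L^2}^2\le C\|p\|_{(1)}$. Finally,
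$$\|\sqrt p-\sqrt p(\cdot-\delta)\|_{L^2}\le\|\delta\|\,\|\nabla\sqrt p\|_{L^2}.\qquad∎$$

### B.2 Subset Sums Are Smooth

Fix a symmetric $C^\infty$ density $\nu$ supported in the unit ball. Let $\nu_j$ be the density of $(X_1+\dots+X_j)/\sqrt j$ for independent $X_i\sim\nu$.

The family $(\nu_j)$ is bounded in Schwartz space. To see this, note that $|\hat\nu(\theta)|\le(1+c\|\theta\|^2)^{-1}$ and $\|\nabla\hat\nu(\theta)\|\le\|\theta\|$, and that all partial derivatives of $\hat\nu$ are bounded by one. For $j\ge2r$, a derivative of order $r$ of $\hat\nu(\theta/\sqrt j)^j$ is therefore at most
$$C_r(1+\|\theta\|)^r(1+c\|\theta\|^2/j)^{-j/2}.$$
The last factor decreases in $j$, so it gives any prescribed polynomial decay uniformly in large $j$. The finitely many remaining $\nu_j$ are Schwartz functions.

Put
$$k=\min\{m-1,n-m\},\qquad M=\binom{n-1}k,\qquad\ell_0^2=\frac{(m-1)\sigma_l^2}K,$$
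$$\ell^2=\max\Big\{\ell_0^2,\ \min\big\{k\sigma_g^2/16,\ M^{1/40}\ell_0^2\big\}\Big\}.$$
We have $k\ge m(n-m)/(2n)$. For $2\le m<n$ we also have $B=nM/m\le M^2$. Hence
$$\ell^2\ge c\,m\,V(B^{1/80}). \tag{4}$$

Let $\varphi$ be the density of $\ell_0X$ with $X\sim\nu_{(m-1)K}$. Given vectors $v_1,\dots,v_n$, define
$$p_i=\frac1M\sum_{I\subset[n]\setminus\{i\},\ |I|=m-1}\varphi(\cdot-v_I),\qquad v_I=\sum_{j\in I}v_j .$$

**Lemma B.2.** *There are vectors with $\sum_iv_i=0$ and $\|v_i\|\le\sigma_g/2$ such that $\|p_i\|_{(\ell)}\le C$ for at least half of the indices $i$.*

*Proof.* If $\ell=\ell_0$, take $v_i=0$. Otherwise $k\ge1$. Rescale so that $\ell=1$, which gives $M^{-1/80}\le\ell_0\le1$.

Draw $v_i=X_i/\sqrt k$ with independent $X_i\sim\nu$, so that $\|v_i\|\le\sigma_g/4$. We subtract their mean at the end, which only translates each $p_i$. Replacing each $I$ by its complement in $[n]\setminus\{i\}$ translates and reflects $p_i$. We may thus take the sum over sets of size $k\le(n-1)/2$.

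Let $\omega(y)=(1+\|y\|)^{d+1}$ and $\|g\|_\omega^2=\int g^2\omega$. Then $\|g\|_{L^1}\le C\|g\|_\omega$, and $\omega(y+y')\le\omega(y)\omega(y')$. Fix a derivative $\partial=\partial_a^r$ with $r\le3$.

Expand $\|\partial p_i\|_\omega^2$ as an average over two independent uniform sets $I,I'$. Put $j=|I\setminus I'|$, and let $\psi_j$ be the law of a sum of $j$ of the vectors. Given $v_{I\cap I'}$, the sums $v_I$ and $v_{I'}$ are independent and identically distributed. Therefore
$$\mathbb E_v\big[\partial\varphi(y-v_I)\,\partial\varphi(y-v_{I'})\big]=\mathbb E_v\big[(\partial\varphi*\psi_j)(y-v_{I\cap I'})^2\big].$$
Since $\mathbb E\,\omega(v_{I\cap I'})\le C$, we obtain
$$\mathbb E\|\partial p_i\|_\omega^2\le C\,\mathbb E_j\|\partial\varphi*\psi_j\|_\omega^2 .$$

**Bounding the term $j=0$.** This event has probability $1/M$. By scaling, $\|\partial\varphi\|_\omega^2\le C\ell_0^{-(d+6)}\le CM$, because $d+6=80$.

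**Bounding the terms $j\ge1$.** Move the derivative onto $\psi_j$, which is $\nu_j$ at scale $\sqrt{j/k}$. Jensen's inequality gives
$$\|\varphi*\partial\psi_j\|_\omega^2\le\Big(\int\varphi\omega\Big)\|\partial\psi_j\|_\omega^2\le C(k/j)^{40}.$$
The variable $j$ is hypergeometric with mean at least $k/2$. Hoeffding's inequality gives $\Pr(j\le k/4)\le e^{-k/8}$. These terms contribute at most $C(4^{40}+k^{40}e^{-k/8})\le C$.

Thus $\mathbb E\frac1n\sum_i\|p_i\|_{(1)}\le C$. Fix a realization that attains this bound, and apply Markov's inequality to the index $i$. ∎

### B.3 Verification of (1)

Call the indices supplied by Lemma B.2 *good*. Give the good clients equal weights $\alpha_i\le2$ with sum $n$, and give the others weight $\alpha_i=0$. For admissible $f$, define the sample losses
$$f_i(x,\xi)=\alpha_if(x)+\langle v_i+\xi,x\rangle,\qquad\xi/\sigma_l\sim\nu .$$
Take $V=V(B^{1/80})$. By (3), for $T\ge T_0$ we have $\vartheta\le1/2$, the numerical hypotheses of Lemma A.2 hold, and
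$$2\Gamma\le\min\{\sigma_l,\sigma_g\},\qquad m\Gamma\ell^3(K/\sigma_l)^4\le1. \tag{5}$$
Each $f_i$ is then $L$-smooth, and Assumptions 2–4 hold with bounded noise.

Order the buffer uniformly at random. Pass from $f'$ to $f$ one position at a time. Consider one such step, and condition on the client $i$ in that position and on its noise. Let $Y$ and $Y'$ be its updates under $f$ and $f'$. If $i$ is not good, then $Y=Y'$. Suppose that $i$ is good.

**Bounding the density of the other updates.** Let $p$ be the conditional density of the sum of the other $m-1$ updates. Without the gradients of $f$ and $f'$, this sum would have density $p_i$. Those gradients shift it by at most $2m\Gamma$.

The sum also contains $\xi^*/K$, where $\xi^*$ is the last noise vector in one fixed other position. No gradient is evaluated after $\xi^*$ is drawn, so $\xi^*$ is independent of all the other terms. Placing the derivatives on its density gives
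$$\|\partial_a^r(p-p_i)\|_{L^1}\le Cm\Gamma(K/\sigma_l)^{r+1}.$$
By (5) and $\ell K\ge\sigma_l$, it follows that $\|p\|_{(\ell)}\le C$.

**Bounding $Y-Y'$.** Let $y_t$ and $y'_t$ be the two local paths, driven by the same noise. Put $D=\alpha_i\sum_{t<K}\|\nabla f(y_t)-\nabla f'(y'_t)\|$. Then $\|y_t-y'_t\|\le\eta_lD$, so
$$D\le\vartheta D+2\sum_{t<K}\|(\nabla f-\nabla f')(y'_t)\| .$$
Since $\vartheta\le1/2$ and $\|Y-Y'\|\le D/K$,
$$\|Y-Y'\|^2\le\frac{16}K\sum_{t<K}\|(\nabla f-\nabla f')(y'_t)\|^2 .$$

**Combining the steps.** Apply Lemma B.1 and convexity to each step. Then use the triangle inequality over the $m$ steps. With $i$ and $t$ uniform,
$$\mathsf h^2(P^f_x,P^{f'}_x)\le\frac{Cm^2}{\ell^2}\,\mathbb E\|(\nabla f-\nabla f')(y'_t)\|^2 .$$
Write $y'_t=x+z+z'$ with $z=-\eta_l\sum_{u<t}(v_i+\xi_u)$. Then $\|z'\|\le2\eta_lK\Gamma$, and the laws have the required independence. By (4), this is (1). Lemma A.2 completes the proof. ∎

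## C Proof of Theorem 4.2

Take $\eta_l=1/(KL\sqrt T)$, and put $\zeta=G/\sqrt T$. After the model has stayed at $x$ for $\tau$ rounds, the observations are independent and have the form
$$Z=z_I+\bar\xi+e,\qquad z_I=\frac1m\sum_{i\in I}\nabla f_i(x).$$
Here $I$ is uniform, $\bar\xi$ is an average of $mK$ martingale differences, and $\|e\|\le L\eta_lKG=\zeta$.

**From estimation to optimization.** Suppose that $N_0+N$ rounds give an estimate $\hat g$ of $\nabla f(x)$ with mean squared error at most $v/N+C\zeta^2$. Smoothness gives
$$f(x-\hat g/L)\le f(x)-\frac{\|\nabla f(x)\|^2-\|\hat g-\nabla f(x)\|^2}{2L}.$$
Take $J=\lfloor T/(N_0+N)\rfloor$ such steps and output the starting point of a uniformly random step. The error is at most $2L\Delta/J+v/N+C\zeta^2$. If $J=0$, output $x_0$ and use $\|\nabla f(x_0)\|^2\le2L\Delta$.

With $N=1+\lfloor\sqrt{vT/(L\Delta)}\rfloor$, the error in either case is at most
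$$C\sqrt{L\Delta v/T}+C\big(L\Delta(N_0+1)+G^2\big)/T. \tag{6}$$
Plain averaging has $N_0=\tau$ and $v\le CV_\infty/m$. This proves the first bound.

**Bounding the error of Algorithm 1.** Pinelis [18, Theorem 3.5] shows that a sum of $q$ martingale differences in a Hilbert space, each of norm at most $\sigma$, has norm above $u$ with probability at most $2e^{-u^2/(2q\sigma^2)}$. Set
$$r=\zeta+\sigma_l\sqrt{\frac{2\log(2T^2)}{mK}},\qquad N_1=\lceil4B^2(B+\log T)\rceil .$$
With probability at least $1-1/T$, all observations used in one estimate lie within $r$ of their $z_I$.

There are $2^B$ families of $m$-subsets. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the pilot frequency of each family differs from its probability by less than $1/(2B)$. On these two events the following hold.

1. Every $I$ occurs in the pilot, and all its pilot observations lie in one cluster $A(I)$.
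2. Each $\omega_A$ is exactly the fraction of sets $I$ with $A(I)=A$.
3. The vectors $z_I$ in one cluster are connected by steps of length at most $6r$. Hence $\|z_I-u_{A(I)}\|\le6rB$.
4. A new observation from $I$ is within $2r$ of its nearest pilot observation. That pilot observation is within $4r$ of those from $I$. Hence $A_j=A(I_j)$.

Condition on a successful pilot, and consider the estimator with $A(I_j)$ in place of $A_j$. Apart from the terms $e$, it is unbiased by item 2. By item 3, its variance is at most $CB^2r^2/N$. Projection does not increase the error, and the failure events contribute at most $8G^2/T$.

Thus (6) applies with $N_0=\tau+N_1$ and $v=CB^2r^2$. The part $B^2\zeta^2$ of $v$ contributes at most $C(L\Delta B^2+G^2)/T$. Choosing the better of the two estimators proves the second bound. ∎

## D Proof of Theorem 4.3

The upper bound follows from Theorem 4.2. Theorem 4.1 supplies the term $\sigma_l^2/K$. It remains to prove (1) with $V=\sigma_g^2$. In the construction, clients occasionally impersonate one another, as in Warner's randomized response.

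Let $a=\sigma_g$ and $\mathcal V=\{\pm ae_1,\dots,\pm ae_d\}$. Divide the clients as evenly as possible among these $2d$ types. Each type $v$ has $n_v\ge2m$ clients. Fix a small $q>0$ that does not depend on $T$.

At a point $y$, a client of type $v$ *jumps to* each $u\in\mathcal V$ with probability
$$q+\frac{\langle\nabla f(y),u\rangle}{2Ka^2},$$
in which case it returns $v+K(u-v)$. With the remaining probability $1-2dq$, it returns $v$. The mean is $\nabla f(y)+(1-2dKq)v$.

Subtract one fixed vector from all outputs so that the average loss is $f$. We omit this known shift from the notation. For small $q$ and large $T$, the probabilities are valid and Assumptions 2–4 hold.

A client that never jumps sends the update $v$. A client that jumps exactly once, to $u$, sends the update $u$. We bound the Hellinger distance for the whole randomly ordered list $Y$ of updates, which is at least the distance for their average.

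A *history* $\varpi$ lists the types and the jumps in one buffer. Together with $x$, it determines all local iterates. Let $J(\varpi)$ be its number of jumps. Let $D(\varpi)$ be the sum of $\|\nabla f-\nabla f'\|$ over the points at which those jumps occur. Write $P^0$ for the law under $f=0$. Since $\Gamma\to0$, for large $T$ we have
$$\tfrac12P^0\le P^f\le2P^0,\qquad|P^f(\varpi)-P^{f'}(\varpi)|\le P^0(\varpi)\,\frac{D(\varpi)}{Kaq}.$$
Hence $\mathsf h^2\le\sum_Y(P^f(Y)-P^{f'}(Y))^2/P^0(Y)$.

Histories without jumps contribute nothing. Split the difference into $\Delta_1+\Delta_2+\Delta_3$ according to the three classes below. For each class, we bound $\sum_Y\Delta_i^2/P^0$ by a weighted sum of values $\|(\nabla f-\nabla f')(x+z)\|^2$. The offsets and weights will not depend on $x,f,f'$, and the total weight will be at most $Cm/a^2$. This gives (1) with $z'=0$.

Let $Q(Y)$ be the probability that the list of types is $Y\in\mathcal V^m$. It is positive, and $P^0\ge Q/2$ for small $q$.

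**Bounding $\Delta_1$ (exactly one jump).** Let $\delta_v$ be the average of $\nabla f-\nabla f'$ along the jump-free path of type $v$. Let $N_u$ count the entries of $Y$ equal to $u$. Summing over the position and the true type of the client that jumps gives
$$\frac{\Delta_1(Y)}{Q(Y)}=(1-2dq)^{mK-1}\sum_{u,v}N_u\,\frac{n_v-N_v+\mathbb 1\{u=v\}}{n_u-N_u+1}\,\frac{\langle\delta_v,u\rangle}{2a^2}.$$
Since $n_u\ge2m$ and $n_v\le2n_u$, this is a $(C\max_v\|\delta_v\|/a)$-Lipschitz function of the counts. It has mean zero under $Q$, because the probability of exactly one jump does not depend on $f$. Each count has variance at most $m$. Therefore
$$\sum_Y\Delta_1^2/P^0\le\frac{Cm}{a^2}\sum_v\|\delta_v\|^2 .$$
Jensen's inequality puts this in the required form.

**Bounding $\Delta_2$ (some client jumps at least twice).** Call this event $\mathcal E$. By Cauchy–Schwarz,
$$\sum_Y\Delta_2^2/P^0\le\frac{\mathbb E^0[D^2;\mathcal E]}{(Kaq)^2}.$$
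Now $D^2$ is at most $J$ times a sum of $J$ squared gradient differences. For small $q$ we have $\mathbb E^0[J^2;\mathcal E]\le Cm(Kq)^2$. The total weight is thus at most $Cm/a^2$.

**Bounding $\Delta_3$ (several jumps, all by different clients).** Here $Y\in\mathcal V^m$, where $P^0$ is bounded below independently of $q$. This class has probability $O(q^2)$. By Cauchy–Schwarz, its total weight is $O(q^4)/(Kaq)^2$. That is at most $m/a^2$ for small $q$.

Lemma A.2 completes the proof. ∎

## E Proof of Proposition A.1

Write points as $(s,y)\in\mathbb R\times\mathbb R^{73}$, and think of $s$ as a clock. The function descends along a thin trench around a random path $y=\gamma(s)$. The trench passes through nested rooms. The floor of each room slopes back toward its entrance and carries no information about its exit.

### E.1 Construction

Let $w_0$ be a large absolute constant, and set
$$w_{k+1}=w_k^{26/25},\qquad a_k=w_k^{5/4}.$$
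Let $\phi(u)=\sin^2(\pi u/2)$ on $[0,1]$, with $\phi=0$ to the left and $\phi=1$ to the right. Then $\phi'$ is Lipschitz. We have $u^2\le\phi(u)\le3u^2$ on $[0,1]$, and $\phi'(u)\ge u$ on $[0,1/2]$.

**Modules.** A module of level $k\ge1$ occupies an interval of clock values and has a center $o$ and an exit $e$. It controls the path $\gamma$, a radius $\rho_k$ and a ramp $E_k$.

It has five stages. Each stage except the third has length $w_{k+2}$. Within a stage, positions and radii are interpolated with weight $\lambda=\phi(\text{elapsed fraction})$.

1. *Approach.* The path moves from its current position to $o$. The ramp starts at $0$, and its slope grows linearly from $0$ to $8$. The slope then stays at $8$ until the module ends.
2. *Open.* The path rests at $o$, and $\rho_k$ grows from $0$ to $w_{k+1}$, where it stays.
3. *Recurse.* If $k\ge2$, run $\lceil w_{k+3}/w_{k+2}\rceil$ child modules of level $k-1$ in succession.
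4. *Leave.* The path moves to $e$.
5. *Close.* The path rests at $e$.

The offsets from $o$ of the exit and of the children's centers are uniform in the ball of radius $w_{k+1}/4$. All offsets are independent. When no module of level $k$ is running, $E_k=0$.

Since $\sum_kw_k/w_{k+1}$ is small, induction shows that a module of level $k$ has length at most $5w_{k+3}$. It contains $N_k\ge w_{k+3}/w_4$ modules of level one. In particular, $E_k\le50w_{k+3}$.

**The root.** Choose $h\ge2$ with $N_{h-1}\le H<N_h$. The root is a module of level $h$ with center $0$ and only $\lceil H/N_{h-1}\rceil$ children. It starts at $s=0$ with $\gamma=0$, and it has no closing stage. Its fourth stage ends at a time $S\le CH$.

For $s\le0$ everything is frozen. For $s\ge S$ the path rests at the root's exit $e_*$. The slope of $E_h$ falls linearly from $8$ to $0$ on $[S+1,S+2]$ and then stays at $0$.

**The function.** For $0\le k<h$, define wall $k$ by
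$$W_k=\begin{cases}\phi\big((\|y-o\|-\rho_k)/w_k\big)&\text{in stages 2–5 of a module of level }k,\\[2pt]\phi\big(\|y-\gamma\|/w_k\big)&\text{otherwise.}\end{cases}$$
In the second case we call the wall *thin*. Put $W_h=0$. The root instead has the outer wall $\Psi=\sqrt{1+(\|y\|-\rho_h)_+^2}-1$. Define
$$\Pi=\sum_{k=0}^{h-1}a_kW_k+\sum_{k=1}^hE_k(W_{k-1}-W_k)+\Psi. \tag{7}$$
The total coefficient of $W_k$ is $a_k+E_{k+1}-E_k\in[a_k/2,2a_k]$, where $E_0=0$.

During a closing stage of level $k$, use $\Pi=(1-\lambda)\Pi^-+\lambda\Pi^+$ instead. Here $\Pi^-$ is (7). The function $\Pi^+$ is (7) with $E_k=0$ and with wall $k$ replaced by its thin version $W_k^+$.

Finally, let $F=\mu(s)+\Pi$. Here $\mu(0)=0$, and $\mu'$ equals $-1$ up to $S$, grows linearly to $1$ on $[S,S+1]$, and then stays at $1$.

**Nesting.** In stages 3–5 of a module of level $k$, induction gives $\|\gamma-o\|\le w_{k+1}/3$. Consequently, during those stages:

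> **(N)** The walls below $k$ equal $1$ outside the ball of radius $3w_k$ about $\gamma$. In (7), the walls from $k$ upward and $\Psi$ vanish inside this ball.

Together with the monotonicity of $\phi$, this shows that $W_0\ge W_1\ge\dots$ at all times.

### E.2 Proof of (a)

The quantities $\gamma$, $\rho_k$ and $\lambda$ have zero speed at the ends of each stage. A closing stage ends in the configuration with which the next stage begins. Hence $F$ is $C^1$.

Wall $k$ moves with speed at most $2$ and acceleration $O(1/w_k)$. Its gradient is therefore $O(1/w_k)$ and is $O(1/w_k^2)$-Lipschitz. In a closing stage, $\Pi^+-\Pi^-$ is $O(a_k)$ and its gradient is $O(a_k/w_k)$.

Thus level $k$ contributes $O(w_k^{1/4})$ to the gradient and $O(w_k^{-3/4})$ to the smoothness constant. The functions $\mu$ and $\Psi$, and the end of the ramp $E_h$, contribute $O(1)$. So $F$ is $C$-smooth, and $\|\nabla F\|\le Cw_{h-1}^{1/4}\le CH^{1/4}$.

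Finally, $F(0)=0$ and $F\ge-S-1$.

### E.3 Proof of (b)

We show that $\|\nabla F\|\ge c_1$ unless $\|y-e_*\|\le1$. Let $r=\|y-\gamma(s)\|$. For $s\ge S+1$ we have $\partial_sF\ge1$, so assume $s\le S+1$.

**Near the path: $r\le1$ and $s\le S$.** Each wall $k$ either vanishes near $y$ or has argument at most $1/w_k$. Also $\partial_s\Psi\le0$. Hence
$$\partial_sF\le-1+C\sum_ka_k/w_k^2\le-\tfrac12,$$
because this $C$ does not depend on $w_0$.

From now on let $r\ge1$. Before the root opens, all terms are nondecreasing in $r$, and $\Psi$ gives a radial derivative of at least $1/2$. At later times, let $k$ be the level of the innermost running module. Treat $[S,S+1]$ as part of the root's fourth stage.

**Stages 1, 2 and 4.** Let $j$ be the highest thin wall. Thus $j=k$ in stage 1, and $j=k-1$ otherwise.

Suppose first that $r\le w_j/2$. By (N), every wall is locally a nondecreasing function of $r$. Let $i$ be the least index with $r\le w_i/2$. Wall $i$ contributes a radial derivative of at least
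$$\frac{a_ir}{2w_i^2}\ge c. \tag{8}$$
Here we used $r\ge1$ if $i=0$, and $r>w_{i-1}/2$ if $i\ge1$.

Suppose next that $r\ge w_j/2$. The ramps above $j$ have slope $8$, and the others have nonnegative slope. Telescoping gives
$$\sum_iE_i'(W_{i-1}-W_i)\ge8W_j\ge4 .$$
If all moving walls are constant near $y$, set $u=0$. Otherwise the fully opened walls vanish near $y$, by (N). In that case set $u=\gamma'$ in stages 1 and 4, and $u=\rho_k'(y-\gamma)/r$ in stage 2.

No wall, including $\Psi$, decreases in the direction $(1,u)$. The derivative of $F$ in that direction is therefore at least $3$, while $\|u\|\le2$.

**Stage 5.** We first check that
$$\Pi^+-\Pi^-=(a_k+E_{k+1})(W_k^+-W_k)-E_k(W_{k-1}-W_k)\ge0 .$$
For $r\ge w_k$, this holds because $W_k^+=W_{k-1}=1$ and $a_k\ge E_k$. For $r\le w_k$, we have $W_k=0$ and $W_{k-1}\le3(w_k/w_{k-1})^2W_k^+$. It then suffices that $150w_{k+3}(w_k/w_{k-1})^2\le a_k$. This is true for large $w_0$, since $(26/25)^3+1/13<5/4$.

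It follows that
$$\partial_sF\ge-1+8\big[(1-\lambda)W_{k-1}+\lambda W_k^+\big].$$
This is at least $1$ if $r\ge w_k/2$. It is also at least $1$ if $r\ge w_{k-1}/2$ and $\lambda\le1/2$.

In the remaining cases, both $\Pi^-$ and $\Pi^+$ are locally nondecreasing in $r$. One of them has weight at least $1/2$ and satisfies (8).

**The $\sigma$-fields.** For $j\le H$, let $s_j$ be the start of stage 4 of the $j$th module of level one. Let $\mathcal F_j$ be generated by the offsets of the centers and exits visited up to time $s_j$.

Given $\mathcal F_j$, the point $e_*$ is uniform in a ball of radius $w_{h+1}/4$. It lies within distance $1$ of any given $y$ with probability at most $1/10$. This proves (b).

### E.4 Proof of (c)

For $s\le s_j$, the gradient $\nabla F(s,y)$ is $\mathcal F_j$-measurable. Let $s>s_j$. Let $\mathcal M$ be the innermost module that contains both $s_j$ and $s$, taking the root if $s\ge S$. Let $k$ be its level.

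Define $\tilde F$ by replacing all walls below $k$ by $1$. If $\mathcal M$ is closing, also replace $W_k^+$ by $1$. The only random quantities in $\tilde F$ are the centers of $\mathcal M$ and of its ancestors. Hence $\nabla\tilde F(s,y)$ is $\mathcal F_j$-measurable. The estimates of Section E.2 give
$$\|\nabla F-\nabla\tilde F\|\le Cw_k^{1/4}.$$

We bound the conditional probability that the two gradients differ at $(s,y)$. If $k=1$, we bound it by one. If $k\ge2$, then $s$ comes after the child that contains $s_j$, and there are two cases.

- *A later child is approaching, or $\mathcal M$ is leaving, or $s\ge S$.* The walls below $k$ are thin, so the gradients differ only if $r\le w_{k-1}$. The point $\gamma(s)$ is a convex combination of two waypoints not yet visited at time $s_j$. It therefore contains, with coefficient at least $1/2$, an unrevealed offset that is uniform in a ball of radius at least $w_k/4$. The probability is at most $(8w_{k-1}/w_k)^{73}$.
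- *A later child is in stages 2–5, or $\mathcal M$ is closing.* The gradients differ only if $r\le3w_k$. The point $\gamma(s)$ contains, with coefficient one, an unrevealed offset that is uniform in a ball of radius $w_{k+1}/4$. The probability is at most $(12w_k/w_{k+1})^{73}$.

In every case the probability is at most $Cw_k^{-73/26}$. The conditional mean minimizes mean squared error, so
$$\mathbb E\big[\|\nabla F-\nabla\bar F_j\|^2(s,y)\,\big|\,\mathcal F_j\big]\le Cw_k^{1/2-73/26}\le Cw_{k+3}^{-2}.$$
The last step uses $73/26-1/2>2(26/25)^3$.

Since $|\min\{s,S\}-s_j|\le5w_{k+3}$, property (c) holds with
$$\kappa_j(s,y)=C\big(1+|\min\{s,S\}-s_j|\big)^{-2}.$$
Moving the point by at most $1$ changes this function by a factor of at most $4$, which we absorb in $C$. The times $s_j$ are at least $1$ apart, so $\sum_j\kappa_j\le C_1$. ∎
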